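# DUAL ATTAINMENT IN VECTOR FENCHEL DUALITY: EXACT CONDITIONS ON THE ORDERING CONE IN REFLEXIVE AND HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenchel's theorem asserts that, under a regularity condition, the dual of a convex problem with finite value has a solution, whether or not the primal problem has one. We ask when this remains true for the Fenchel-type dual of $\text{v-min}_{x\in X}(f+g\circ A)(x)$. The objective space is a Banach space ordered by a closed convex cone that admits a strictly positive functional, and all problems satisfy a regularity condition. If the objective space is reflexive, the dual of every problem bounded below is solvable if and only if the cone is normal. If it is a Hilbert space, every feasible dual problem is solvable if and only if the cone has a bounded base. Necessity rests on a construction of closed convex upper sets that are supported by no strictly positive functional. For Banach lattices the two conditions become order continuity of the norm and finite dimension.

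*Mathematics Subject Classification.* 49N15, 90C29, 46B40.

*Key words and phrases.* Fenchel duality, vector optimization, dual attainment, proper efficiency, normal cone, bounded base.

## 1. Introduction

Duality is one of the main sources of existence theorems in convex optimization. In the scalar case a regularity condition and a finite primal value produce an optimal dual solution. Neither compactness nor a primal solution is needed.

Vector duals based on Fenchel's concept go back to Breckner and Kolumbán [6], and a Lagrange counterpart is due to Jahn [13]; see [5] for a systematic account. A. Grad [12] proved weak, strong and converse duality for a Fenchel-type dual in locally convex spaces, with the existence of optimal solutions as a stated aim. These theorems, however, transfer solutions from one problem to the other. Strong duality starts from a properly efficient primal solution, and converse duality starts from an efficient dual one. They leave open whether the existence statement in Fenchel's theorem holds for vector problems.

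We show that the answer depends on the ordering cone $K$ of the objective space $V$. Assume that $K$ is closed and admits a strictly positive functional, and consider problems that satisfy a regularity condition. A finite primal value can be understood in two ways, which lead to different answers.

* If $V$ is a reflexive Banach space, the dual of every problem that is bounded below in the order is solvable **if and only if $K$ is normal** (Theorem 6).
* If $V$ is a Hilbert space, every dual problem with a feasible point is solvable **if and only if $K$ has a bounded base** (Theorem 8).

No separability, lattice structure or interior point of $K$ is assumed.

Sufficient conditions of this kind are familiar. Borwein [2] obtained efficient points from order completeness, and Borwein and Zhuang [4] studied proper efficiency for cones with a bounded base. Our sufficiency proof uses the standard method of Bishop and Phelps [1] and Ekeland [11].

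The new part is necessity. The dual problem depends only on the closure of the primal image plus $K$, and taking this closure can create dual solutions (Example 11). We must therefore find, for an arbitrary cone outside the stated class, a closed convex set $U=U+K$ with the required lower bound on which no strictly positive functional attains its infimum. The supportless sets of Klee [15] and of Borwein and Tingley [3] do not help, since by [1] such sets do not exist in Banach spaces. The closest example known to us is due to Daniilidis, De Bernardi and Miglierina [9]. It is a weakly compact convex subset of $\ell^2$ with an isolated maximal point that has no strictly positive supporting functional. By weak compactness, other points of that set do have one.

Section 2 fixes the notation. Section 3 describes the optimal dual values and proves the sufficient conditions. Sections 4 and 5 contain the two characterizations. Section 6 treats Banach lattices and gives examples, which show that the assumptions on $V$ cannot be dropped.

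## 2. Preliminaries

Throughout, $V$ is a real Banach space with closed unit ball $B$, and $K\ne\{0\}$ is a closed convex cone in $V$. We write $x\le y$ if $y-x\in K$. The *dual cone* of $K$ and its *quasi-interior* are

$$K^+:=\{\lambda\in V^*:\langle\lambda,k\rangle\ge0\ \ \forall k\in K\},\qquad K^{+0}:=\{\lambda\in V^*:\langle\lambda,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}.$$

We assume that $K^{+0}\neq\emptyset$, since otherwise the dual problem is never feasible, and we fix $\lambda_0\in K^{+0}$.

The cone $K$ is *normal* if there is $c>0$ such that $0\le x\le y$ implies $\|x\|\le c\|y\|$. It is *regular* if every decreasing sequence with a lower bound converges in norm. In a reflexive space the two notions coincide [10, §19].

A *base* of $K$ is a set $\{k\in K:\langle\lambda,k\rangle=1\}$ with $\lambda\in K^{+0}$. This base is bounded exactly when $\lambda$ is *uniformly positive*, that is, when $\langle\lambda,k\rangle\ge c\|k\|$ on $K$ for some $c>0$. If one base is weakly compact, each element of $K^{+0}$ has a positive minimum on it and is therefore uniformly positive (cf. [8]).

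We shall use the following observation.

> **(W)** If $V$ is reflexive, $(u_j)\subseteq K$ is bounded and $\langle\lambda_0,u_j\rangle\to0$, then $u_j\to0$ weakly.

Indeed, every weak cluster point lies in $K\cap\ker\lambda_0=\{0\}$.

An *upper set* is a nonempty closed convex set $U\subseteq V$ with $U+K=U$. We put

$$\operatorname{Pos}U:=\{v\in U:\text{some }\lambda\in K^{+0}\text{ attains its minimum over }U\text{ at }v\}.$$

## 3. Existence of Dual Solutions

Let $X,Y$ be separated locally convex spaces and $A:X\to Y$ a linear continuous operator. Let $f:X\to V\cup\{\infty_K\}$ and $g:Y\to V\cup\{\infty_K\}$ be proper and $K$-convex, and suppose that $F:=f+g\circ A$ has nonempty domain. The primal problem is

$$(P)\qquad \underset{x\in X}{\text{v-min}}\ F(x).$$

A point is a *properly efficient solution* if it minimizes $\lambda F:=\langle\lambda,F(\cdot)\rangle$ for some $\lambda\in K^{+0}$. The dual problem of [12] is

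$$(D)\qquad \underset{(\lambda,y^*,v)\in\mathcal B}{\text{v-max}}\ v,$$

where

$$\mathcal B:=\{(\lambda,y^*,v)\in K^{+0}\times Y^*\times V:\langle\lambda,v\rangle\le-(\lambda f)^*(-A^*y^*)-(\lambda g)^*(y^*)\}.$$

Let $\operatorname{Max}(D)$ be the set of maximal elements among the values $v$ of feasible points. We call $(D)$ *solvable* if $\operatorname{Max}(D)\ne\emptyset$. By [12, Theorem 5], the Breckner–Kolumbán dual has the same maximal values, so our results apply to it as well.

**Definition 1.** *The problem $(P)$ is* qualified *if for every $\lambda\in K^{+0}$ with $\inf\lambda F>-\infty$ there is $y^*\in Y^*$ such that*
$$\inf\lambda F=-(\lambda f)^*(-A^*y^*)-(\lambda g)^*(y^*).$$
*It is* bounded below *if $F(\operatorname{dom}F)\subseteq a+K$ for some $a\in V$.*

Each regularity condition in [12] makes $(P)$ qualified. The simplest is $(RC_1)$, the continuity of $g$ at $Ax_0$ for some $x_0\in\operatorname{dom}F$.

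**Definition 2.** *The ordered space $(V,K)$ has property*

* $(F_b)$ *if $(D)$ is solvable whenever $(P)$ is qualified and bounded below;*
* $(F)$ *if $(D)$ is solvable whenever $(P)$ is qualified and $\mathcal B\neq\emptyset$.*

For $V=\mathbb R$ both properties express Fenchel's theorem. To study them we associate with $(P)$ the upper set

$$U_P:=\operatorname{cl}\big(F(\operatorname{dom}F)+K\big).$$

The next statement is implicit in [12, Theorems 3 and 4].

**Proposition 1.** *Let $(P)$ be qualified. Then $\mathcal B\ne\emptyset$ if and only if some $\lambda\in K^{+0}$ is bounded below on $U_P$. Moreover,*
$$\operatorname{Max}(D)=\operatorname{Pos}U_P.$$

*Proof.* By scalar weak duality and Definition 1, the set of dual values is
$$H=\{v\in V:\langle\lambda,v\rangle\le\inf\nolimits_{U_P}\lambda\text{ for some }\lambda\in K^{+0}\}.$$
This gives the first assertion and the equality $H\cap U_P=\operatorname{Pos}U_P$. If $v\in U_P$ and $k\in K\setminus\{0\}$, then $v+k\notin H$. Hence each point of $\operatorname{Pos}U_P$ is maximal in $H$.

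Now let $v\in H\setminus U_P$, with corresponding functional $\lambda$. Separation gives $\eta\in K^+$ with $\langle\eta,v\rangle<\inf_{U_P}\eta$. Then $\lambda+\eta\in K^{+0}$ and $\langle\lambda+\eta,v\rangle<\inf_{U_P}(\lambda+\eta)$. Thus $v+k\in H$ for all small $k\in K$, and $v$ is not maximal. $\square$

**Remark 1.** Every upper set $U$ arises from a qualified problem. Take $X=Y=V$, $A=\mathrm{id}$ and $g=0$, and let $f(x)=x$ on $U$ and $f(x)=\infty_K$ elsewhere. This problem satisfies $(RC_1)$, and $F(\operatorname{dom}F)+K=U$ is closed. Consequently:

* $(F_b)$ means that $\operatorname{Pos}U\ne\emptyset$ for every upper set $U$ contained in a translate of $K$;
* $(F)$ means that $\operatorname{Pos}U\neq\emptyset$ for every upper set $U$ on which some $\lambda\in K^{+0}$ is bounded below.

In particular, $(F)$ implies $(F_b)$.

**Lemma 2.** *Let $U$ be an upper set and let $\lambda\in K^{+0}$ be bounded below on $U$. Assume that either*

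a) *$K$ is regular and $U\subseteq a+K$ for some $a\in V$, or*

b) *$\lambda$ is uniformly positive.*

*Then for each $x_0\in U$ there is $\bar x\in\operatorname{Pos}U$ with $\langle\lambda,\bar x\rangle\le\langle\lambda,x_0\rangle$.*

*Proof.* The function $q(z):=\operatorname{dist}(z,-K)$ is continuous and sublinear. For $x,y\in U$ write $y\preceq x$ if $\langle\lambda,y\rangle+q(y-x)\le\langle\lambda,x\rangle$. This relation is reflexive, transitive and closed. Choose successively $x_{n+1}\preceq x_n$ with
$$\langle\lambda,x_{n+1}\rangle\le\inf\{\langle\lambda,y\rangle:y\preceq x_n\}+2^{-n}.\tag{1}$$
Then $\sum_n q(x_{n+1}-x_n)<\infty$. We can therefore write $x_n-x_{n+1}=k_n+z_n$ with $k_n\in K$ and $\sum_n\|z_n\|<\infty$. The points $y_n:=x_n-\sum_{i\ge n}z_i$ satisfy $y_n-y_{n+1}=k_n$.

In case a) we have $y_n\ge y_m\ge a-\sum_{i\ge m}z_i$ for $m\ge n$. Hence $y_n\ge a$, and $(y_n)$ converges by regularity. In case b) we have $\sum_n\langle\lambda,k_n\rangle<\infty$, so $\sum_n\|k_n\|<\infty$, and again $(y_n)$ converges.

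Thus $x_n\to\bar x\in U$, and $\bar x\preceq x_n$ for all $n$. By (1), $y\preceq\bar x$ implies $\langle\lambda,y\rangle\ge\langle\lambda,\bar x\rangle$. Therefore $\bar x$ minimizes $\lambda+q(\cdot-\bar x)$ over $U$. The subdifferential sum rule gives $\eta\in\partial q(0)\subseteq K^+$ such that $\bar x$ minimizes $\lambda+\eta\in K^{+0}$ over $U$. $\square$

**Theorem 3** (Dual Attainment). *Let $(P)$ be qualified.*

a) *If $K$ is regular and $(P)$ is bounded below, then $(D)$ is solvable and*
$$U_P=\operatorname{cl}\big(\operatorname{conv}\operatorname{Max}(D)+K\big).\tag{2}$$

b) *If $K$ has a weakly compact base and $\mathcal B\neq\emptyset$, then $(D)$ is solvable.*

*In both cases, if $F(\operatorname{dom}F)+K$ is closed, then $(P)$ has a properly efficient solution.*

*Proof.* Solvability follows from Proposition 1 and Lemma 2.

In (2) the inclusion "$\supseteq$" is clear. Suppose that $x_0\in U_P$ lies outside the right-hand side. Separation gives $\eta\in K^+$ with $\langle\eta,x_0\rangle<\inf_{\operatorname{Pos}U_P}\eta$. Since $\lambda_0$ is bounded below on $U_P$, the same inequality holds for $\eta+\varepsilon\lambda_0\in K^{+0}$ when $\varepsilon>0$ is small. This contradicts Lemma 2.

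Under the closedness assumption, a point of $\operatorname{Pos}U_P$ has the form $F(x)+k$ with $k\in K$. Strict positivity forces $k=0$, and $x$ is properly efficient. $\square$

## 4. The Case When $V$ Is Reflexive

We construct an upper set with $\operatorname{Pos}U=\emptyset$ by moving the points of $\operatorname{Pos}U$ out of larger and larger balls, each time leaving the part already treated unchanged. For use in Section 5 we allow an auxiliary cone $L\supseteq K$. The notation $\operatorname{Pos}$ always refers to $K$.

**Definition 3.** *Let $L\supseteq K$ be a closed convex cone, let $e\in K\setminus\{0\}$, and let $(u_j)_{j\ge1}$ be a weakly null sequence of unit vectors of $K$. We call $(L,e,(u_j))$* admissible *if*

(A1) *$16^{-j}e-u_j\in L$ for all $j$;*

(A2) *whenever $\mu\in L^+\cap K^{+0}$, $l\in L$ and $\langle\mu,l\rangle=0$, we have $\|l-u\|>1/5$ for every $u$ in each of the segments $[u_j,u_{j+1}]$.*

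**Lemma 4.** *Let $V$ be reflexive, $(L,e,(u_j))$ admissible and $r\ge1$. Let $U$ be a closed convex set with $0\in U=U+L$ and $rB\cap\operatorname{Pos}U=\emptyset$. Then there is a closed convex set $U'\subseteq U$ such that*
$$U'+L=U',\qquad U'\cap rB=U\cap rB,\qquad (r+1)B\cap\operatorname{Pos}U'=\emptyset.$$

*Proof.* Put $R:=5(2r+2+\|e\|)$ and choose $J\ge1$ with $16^{-J}R\le1/2$. For $\delta\ge-r$ let $C(\delta):=U\cap(r+\delta)B$. For $j\ge0$ define
$$\delta_j:=4^{-j},\qquad v_j:=\delta_j^2e-Ru_{J+j},\qquad C_j:=C(\delta_j)+v_j,$$
and set
$$Q:=\operatorname{cl}\operatorname{conv}\bigcup_{j\ge0}C_j,\qquad U':=Q+L.$$
The set $Q$ is weakly compact, so $U'$ is closed. By (A1) we have $v_j\in L$, hence $U'\subseteq U$. Since $v_j\to0$ weakly, $C(0)\subseteq Q$. Thus $U'\cap rB=U\cap rB$.

Suppose that $\mu\in K^{+0}$ attains its minimum over $U'$ at $x=p+l$, where $p\in Q$ and $l\in L$. Then $\mu\in L^+$, $\langle\mu,l\rangle=0$, and $p$ minimizes $\mu$ over $Q$. Normalize $\mu$ so that $\langle\mu,e\rangle=1$. By (A1), $0\le\langle\mu,u_i\rangle\le16^{-i}$ for all $i$, whence
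$$\tfrac12\delta_j^2\le\langle\mu,v_j\rangle\le\delta_j^2.\tag{3}$$

The function $m(\delta):=\min_{C(\delta)}\mu$ is finite and convex on $[-r,\infty)$, so it is continuous at $0$. Moreover $m(1)<m(0)$. Otherwise a minimizer over $C(0)$ would be a local, hence global, minimizer over $U$, contrary to $rB\cap\operatorname{Pos}U=\emptyset$.

Let $a_j:=\min_{C_j}\mu=m(\delta_j)+\langle\mu,v_j\rangle$. Then $a_j\to m(0)$, while for large $j$
$$a_j\le m(0)-\delta_j\big(m(0)-m(1)\big)+\delta_j^2<m(0).$$
Therefore $(a_j)$ attains its least value $a$ on a nonempty finite set $I$ of indices, and $\inf_{j\notin I}a_j>a$.

We claim that $I\subseteq\{i,i+1\}$, where $i:=\min I$. Suppose that $n\in I$ and $n\ge i+2$. Then $\delta_{i+1}=t\delta_i+(1-t)\delta_n$ with $3/16\le t<1$. Convexity of $m$ and (3) give
$$a_{i+1}\le t\,m(\delta_i)+(1-t)\,m(\delta_n)+\frac{\delta_i^2}{16}\le a-\frac{t\delta_i^2}{2}+\frac{\delta_i^2}{16}<a,$$
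which is impossible.

Now $Q$ is the convex hull of the three weakly compact convex sets $C_i$, $C_{i+1}$ and $\operatorname{cl}\operatorname{conv}\bigcup_{j\ne i,i+1}C_j$. On the third of them $\mu>a$. Hence $p\in\operatorname{conv}(C_i\cup C_{i+1})$, so that
$$p=z-Ru\quad\text{with}\quad u\in[u_{J+i},u_{J+i+1}],\quad\|z\|\le r+1+\|e\|.$$
By (A2), applied to $l/R$,
$$\|x\|\ge R\,\|l/R-u\|-\|z\|>R/5-(r+1+\|e\|)=r+1.\qquad\square$$

**Proposition 5.** *Let $V$ be reflexive and $(L,e,(u_j))$ admissible. Then there is an upper set $U\subseteq-5u_1+L$ with $\operatorname{Pos}U=\emptyset$.*

*Proof.* The set $U_1:=-5u_1+L$ contains $0$. A point of $\operatorname{Pos}U_1$ has the form $5(l-u_1)$ with $l$ as in (A2), so its norm exceeds $1$. Repeated use of Lemma 4 gives closed convex sets $U_1\supseteq U_2\supseteq\cdots$ with
$$0\in U_n=U_n+L,\qquad U_{n+1}\cap nB=U_n\cap nB,\qquad nB\cap\operatorname{Pos}U_n=\emptyset.$$
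Their intersection $U$ is an upper set, and $U\cap nB=U_n\cap nB$ for all $n$.

Suppose that $\mu\in K^{+0}$ attains its minimum over $U$ at $x$, and take $n>\|x\|$. Then $x$ is a local, hence global, minimizer of $\mu$ over $U_n$. This contradicts $nB\cap\operatorname{Pos}U_n=\emptyset$. $\square$

**Theorem 6** (Dual Attainment for Problems Bounded Below). *Let $V$ be reflexive and let $K\neq\{0\}$ be a closed convex cone with $K^{+0}\ne\emptyset$. The following statements are equivalent:*

a) *$K$ is normal;*

b) *$(V,K)$ has property $(F_b)$;*

c) *every qualified problem that is bounded below and for which $F(\operatorname{dom}F)+K$ is closed has a properly efficient solution.*

*If $K$ is not normal, then* b) *and* c) *fail for one and the same problem, which satisfies $(RC_1)$.*

*Proof.* A normal cone in $V$ is regular, so Theorem 3 shows that a) implies b) and c).

Suppose that $K$ is not normal. Choose $0\le x_n\le y_n$ with $\|x_n\|=1$ and $\|y_n\|\le32^{-n}$, and put $e:=\sum_{n\geq1}16^ny_n$. Then $e\in K\setminus\{0\}$ and $x_n\le16^{-n}e$. By (W), $x_n\to0$ weakly. We can therefore select a subsequence $(u_j)$ and norm-one functionals $\varphi_j$ with
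$$\langle\varphi_j,u_j\rangle=1,\qquad\langle\varphi_j,u_{j+1}\rangle\ge-1/10.$$

We check that $(K,e,(u_j))$ is admissible. Condition (A1) passes to subsequences. In (A2) necessarily $l=0$, so we need $\|u\|>1/5$ for $u=tu_j+(1-t)u_{j+1}$, $t\in[0,1]$. If $t\le1/3$, then $\|u\|\ge1-2t\ge1/3$. If $t\ge1/3$, then $\|u\|\ge\langle\varphi_j,u\rangle\ge4/15$.

Proposition 5 gives an upper set $U\subseteq-5u_1+K$ with $\operatorname{Pos}U=\emptyset$. The problem attached to $U$ in Remark 1 violates both b) and c). $\square$

## 5. The Case When $V$ Is a Hilbert Space

If $K$ is normal, no triple with $L=K$ is admissible. When $K$ has no bounded base, we shall enlarge it enough to obtain (A1) while keeping (A2). Equivalently, we need a small convex subset of $K^+$ inside which every strictly positive functional can still be moved approximately in the directions $-u_j$.

Identify $V^*$ with $V$, and let $\Pi$ be the metric projection onto $K^+$. It is nonexpansive and fixes $K^+$. For $\mu\in K^{+0}$, the dual cone of $\mathbb R_+(K^+-\mu)$ is $K\cap\mu^\perp=\{0\}$. Hence $\mathbb R_+(K^+-\mu)$ is dense in $V$, and by convexity
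$$\Pi(\mu-tu)=\mu-tu+o(t)\quad\text{as }t\downarrow0,\qquad\text{for all }\mu\in K^{+0},\ u\in V.\tag{4}$$

The subset will be cut out by constraints that $\Pi$ respects. A compatibility of this kind is familiar from the regularity theory of Brezis and Stampacchia [7].

**Lemma 7.** *Let $Z\subseteq B$ be a compact convex set containing $0$, and let $\gamma>0$. There are a compact set $E\subseteq K^+$ and a continuous convex function $G:V\to\mathbb R$ with*
$$\operatorname{dist}(\mu,E)^2\le G(\mu)\le\|\mu-\lambda_0\|^2\qquad(\mu\in V)\tag{5}$$
*and the following property. For $\mu\in K^+\cap(\lambda_0+B)$, $z\in Z$, $k\in K$ and $t\in[0,1]$,*
$$G\big(\Pi(\mu-tz)\big)\le G(\mu)+\gamma t,\tag{6}$$
$$G\big(\Pi(\mu-t(z+k))\big)\le G(\mu)+t\Big(\gamma+2\max_{s\in E}\langle s,k\rangle\Big)+t^2\|z+k\|^2.\tag{7}$$
*If $Z=\{0\}$, one can take $E=\{\lambda_0\}$ and $G=\|\cdot-\lambda_0\|^2$.*

*Proof.* Define increasing compact convex subsets of $K^+$ by
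$$M_0:=\{\lambda_0\},\qquad M_{i+1}:=\operatorname{cl}\operatorname{conv}\Pi(M_i-Z),$$
and let $d_i:=\operatorname{dist}(\cdot,M_i)$. Choose an integer $N\ge1$ with $3N^{-1/2}\le\gamma$, and put
$$E:=M_N,\qquad G:=\frac1N\sum_{i=1}^Nd_i^2.$$
Then (5) and the last assertion hold.

Fix $\mu\in K^+\cap(\lambda_0+B)$. Let $s_i$ be its nearest point in $M_i$, and let $\bar s:=\frac1N\sum_{i=1}^Ns_i\in E$. For any $u\in V$ we have $d_i(\Pi(\mu-tu))\le\|\mu-tu-s_i\|$. Squaring and averaging, we get
$$G\big(\Pi(\mu-tu)\big)\le G(\mu)+2t\langle\bar s-\mu,u\rangle+t^2\|u\|^2.\tag{8}$$

Let $z\in Z$ and $\tau:=N^{-1/2}$. Since $\Pi(s_i-\tau z)\in M_{i+1}$ and $\Pi\mu=\mu$,
$$d_{i+1}(\mu)^2\le\|s_i-\tau z-\mu\|^2\le d_i(\mu)^2-2\tau\langle s_i-\mu,z\rangle+\tau^2.$$
Averaging over $1\le i\le N$ and using $d_1(\mu)\le1$, we obtain $2\tau\langle\bar s-\mu,z\rangle\le1/N+\tau^2$, that is,
$$\langle\bar s-\mu,z\rangle\le\tau.\tag{9}$$
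As $\langle\mu,k\rangle\ge0$, relations (8) and (9) give (7). They also give (6) for $t\le\tau$.

For $t\ge\tau$ we use instead
$$d_i\big(\Pi(\mu-tz)\big)\le\|\Pi(\mu-tz)-\Pi(s_{i-1}-tz)\|\le d_{i-1}(\mu).$$
This yields $G(\Pi(\mu-tz))\le G(\mu)+1/N\le G(\mu)+\tau t$, and (6) follows. $\square$

**Theorem 8** (Dual Attainment under Dual Feasibility). *Let $V$ be a Hilbert space and let $K\neq\{0\}$ be a closed convex cone with $K^{+0}\ne\emptyset$. The following statements are equivalent:*

a) *$K$ has a bounded base;*

b) *$(V,K)$ has property $(F)$;*

c) *every qualified problem for which $\mathcal B\ne\emptyset$ and $F(\operatorname{dom}F)+K$ is closed has a properly efficient solution.*

*If $K$ has no bounded base, then* b) *and* c) *fail for one and the same problem, which satisfies $(RC_1)$.*

*Proof.* A bounded base is weakly compact, so Theorem 3 shows that a) implies b) and c).

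Suppose that $K$ has no bounded base. It suffices to find an admissible triple with $\lambda_0\in L^+$. Then $\lambda_0$ is bounded below on the upper set of Proposition 5, and Remark 1 provides the required problem.

*Construction.* Fix a unit vector $e\in K$ and rescale $\lambda_0$ so that $\langle\lambda_0,e\rangle=2$. Since $\lambda_0$ is not uniformly positive, (W) gives a weakly null sequence of unit vectors in $K$. Such a sequence tends to zero uniformly on compact sets.

Put $\eta_n:=\frac14\,16^{-2n-2}$. For $n=0,1,2,\dots$ proceed as follows. Apply Lemma 7 with
$$Z_n:=\operatorname{conv}\{0,u_1,\dots,u_n\},\qquad\gamma:=\eta_n/4$$
to obtain $E_n$ and $G_n$, where $E_0=\{\lambda_0\}$ and $G_0=\|\cdot-\lambda_0\|^2$. Then choose a unit vector $u_{n+1}\in K$ such that
$$\langle s,u_{n+1}\rangle\le\eta_n/4\qquad\text{for all }s\in E_0\cup\dots\cup E_n\tag{10}$$
and, if $n\ge1$, also $\langle u_n,u_{n+1}\rangle\ge-1/2$. The last condition gives $\|u\|\ge1/2$ for $u\in[u_n,u_{n+1}]$. By (10) and (W), the sequence $(u_j)$ is weakly null.

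Define
$$S:=\{\mu\in K^+:G_n(\mu)\le\eta_n\ \ \forall n\ge0\},\qquad L:=\{l\in V:\langle\mu,l\rangle\ge0\ \ \forall\mu\in S\}.$$
The set $S$ is closed and convex, and it contains $\lambda_0$. Every $\mu\in S$ satisfies $\|\mu-\lambda_0\|\le1/32$, hence $\langle\mu,e\rangle\ge1$. The cone $\mathbb R_+S$ is therefore closed, and $L^+=\mathbb R_+S$. Clearly $K\subseteq L$.

*Verification of (A1).* For $\mu\in S$, relations (5) and (10) give
$$\langle\mu,u_{n+1}\rangle\le\sqrt{\eta_n}+\eta_n/4\le16^{-n-1}\le16^{-n-1}\langle\mu,e\rangle.$$

*Verification of (A2).* Let $\mu\in S\cap K^{+0}$, $u\in[u_j,u_{j+1}]$ and $0<t\le\eta_j/4$. We first show that
$$G_n\big(\Pi(\mu-tu)\big)\le(1+t)\eta_n\qquad\text{for all }n\ge0.\tag{11}$$
For $n>j$ we have $u\in Z_n$, and (6) applies. For $n\le j$ write $u=z+k$ with $z\in Z_n$ and $k\in\operatorname{conv}(\{0\}\cup\{u_i:i>n\})$. By (10), $\langle s,k\rangle\le\eta_n/4$ for $s\in E_n$. Thus (7) bounds the left-hand side of (11) by $\eta_n+\frac34t\eta_n+t^2\le(1+t)\eta_n$.

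Since $G_n$ is convex and $G_n(\lambda_0)=0$, it follows from (11) that
$$\frac{\Pi(\mu-tu)+t\lambda_0}{1+t}\in S.$$
Let $l\in L$ satisfy $\langle\mu,l\rangle=0$. Using (4), we get
$$0\le\langle\Pi(\mu-tu)+t\lambda_0,\,l\rangle=t\langle\lambda_0-u,l\rangle+o(t).$$
Hence $w:=u+\mu-\lambda_0$ satisfies $\langle w,l\rangle\le0$, and so $\|l-w\|\ge\|w\|$. As $\|w-u\|\le1/32$,
$$\|l-u\|\ge\|u\|-\frac1{16}\ge\frac7{16}>\frac15.\qquad\square$$

**Remark 2.** The primal problems in these counterexamples remain unsolvable under nonlinear convex scalarization. Let $s:V\to\mathbb R$ be continuous and convex, with $s(v-k)<s(v)$ for all $v\in V$ and $k\in K\setminus\{0\}$. Every subgradient of $s$ lies in $K^{+0}$. By the sum rule, a minimizer of $s$ over $U$ would belong to $\operatorname{Pos}U$, which is empty.

## 6. The Case When $V$ Is a Banach Lattice, and Examples

In a lattice, monotone sequences already give counterexamples, and reflexivity is not needed.

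**Theorem 9.** *Let $V$ be a Banach lattice with positive cone $K$, and assume $K^{+0}\neq\emptyset$. Then*

a) *$(F_b)$ holds if and only if the norm is order continuous;*

b) *$(F)$ holds if and only if $V$ is finite dimensional.*

*Proof.* Order continuity of the norm is equivalent to regularity of $K$ [16, Theorem 2.4.2]. Both conditions are therefore sufficient by Theorem 3.

For a decreasing sequence $(x_n)$ consider the upper set
$$U:=\operatorname{cl}\bigcup_n(x_n+K).\tag{12}$$
We claim that $x_n\to x$ whenever $x\in\operatorname{Pos}U$. The set $U$ is closed under finite infima, so $x\wedge x_n\in U$, and strict positivity gives $x\le x_n$ for all $n$. Given $\varepsilon>0$, choose $m$ and $y\ge x_m$ with $\|y-x\|<\varepsilon$. For $n\ge m$ we have $0\le x_n-x\le y-x$, which proves the claim.

By Remark 1, $(F_b)$ thus forces $K$ to be regular. This proves a).

Assume $(F)$. If some $\lambda\in K^{+0}$ were not uniformly positive, there would be unit vectors $k_i\in K$ with $\langle\lambda,k_i\rangle\le2^{-i}$. For the divergent sequence $x_n=-\sum_{i\le n}k_i$ we would have $\inf_U\lambda\ge-1$ and $\operatorname{Pos}U=\emptyset$. So all elements of $K^{+0}$ are uniformly positive.

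In particular, the base $\Theta$ defined by $\lambda_0$ is bounded. Each $\varphi\in V^*$ attains its infimum $\alpha$ on $\Theta$, since otherwise $\varphi-\alpha\lambda_0$ would be strictly but not uniformly positive. By James's theorem [14], $\Theta$ is weakly compact. With the equivalent norm $\langle\lambda_0,|x|\rangle$, the space $V$ is then a reflexive $L^1$-space, hence finite dimensional. $\square$

**Example 10.** With their natural orders, the spaces $L^p(0,1)$, $1\le p<\infty$, have $(F_b)$ but not $(F)$, while $C[0,1]$ has neither. The cone of $C[0,1]$ is normal, and the cone of $L^1(0,1)$ has a bounded base. Hence Theorems 6 and 8 do not extend to all Banach spaces.

The pointwise order of $W^{m,p}(0,1)$, with $m\ge1$ and $1<p<\infty$, is not normal, as the functions $0\le n^{-1}\sin^2(nt)\le n^{-1}$ show. By Theorem 6, even $(F_b)$ fails there.

In the space of self-adjoint Hilbert–Schmidt operators on $\ell^2$, the positive semidefinite cone is normal. It contains a weakly null sequence of unit vectors, so it has no bounded base. By Theorems 6 and 8, $(F_b)$ holds and $(F)$ fails.

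The next example shows why the argument of Theorem 9 cannot replace Section 4.

**Example 11.** Let $V=\mathbb R\times\ell^2$, $(Tz)_n=z_n/n$ and $K=\{(t,z):t\ge\|Tz\|\}$. For the coordinate vectors $e_n$ we have $0\le(1/n,e_n)\le(2/n,0)$. So $K$ is not normal, and $(F_b)$ fails.

Nevertheless, no decreasing sequence $(t_n,z_n)$ with a lower bound yields a counterexample through (12). For such a sequence $t_n\to\bar t\in\mathbb R$ and $Tz_n\to b\in\ell^2$, and
$$U=\{(t,z):t-\bar t\ge\|Tz-b\|\}.$$
If $b=T\bar z$, then $(\bar t,\bar z)\in\operatorname{Pos}U$. If $b\notin T(\ell^2)$, the functional $(t,z)\mapsto t+\langle b,Tz\rangle/\|b\|$ is strictly positive and attains its minimum over $U$ at $(\bar t+\|b\|,0)$.

Finally, in general Banach spaces a weakly compact base is not necessary for $(F)$.

**Example 12.** Let $Z$ be a nonreflexive Banach space with strictly convex dual. Let $V=\mathbb R\times Z$ and $K=\{(t,z):t\ge\|z\|\}$. This cone has no weakly compact base.

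Suppose that $\lambda\in K^{+0}$ is bounded below on an upper set $U$. If every functional bounded below on $U$ is a multiple of $\lambda$, then $U$ is a closed half-space, and its boundary lies in $\operatorname{Pos}U$. Otherwise some $\mu\in K^+$, independent of $\lambda$, is bounded below on $U$. By strict convexity, $\lambda+\mu=(s,z^*)$ with $\|z^*\|<s$. This functional is uniformly positive, and Lemma 2 applies. Thus $(F)$ holds.

We do not know whether Theorem 8 extends to all reflexive spaces. In every reflexive space a bounded base is sufficient for $(F)$ by Theorem 3, and normality is necessary by Theorem 6.
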